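# Realizing Kullback-Leibler Diagrams by Markov Random Fields Is Undecidable on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, de Mulatier, Quax, and Forré showed that if two distributions are Markov random fields for the same graph, then the disconnected atoms of their Kullback-Leibler diagram vanish. We show that this necessary condition cannot be completed to an effective description of the diagrams that occur. As in their work, Markov random fields are defined by the global Markov property. Zero probabilities are allowed, and our constructions use them.

Consider an open convex cone in the positive orthant whose integer points can be enumerated by an algorithm. We prove that this cone, together with the origin, is a linear section of the set of Kullback-Leibler diagrams on every sufficiently long ring with one leaf at each vertex. The same holds on every sufficiently large square grid. Consequently, there is a single graph, with one cycle and maximum degree three, on which it is undecidable whether a given integer diagram is exactly realizable. This remains true for diagrams that are known to be limits of realizable ones, and it holds for both finite and arbitrary value spaces.

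## 1 Introduction

The information diagram of a family of random variables records all joint entropies as a signed measure on the atoms of a Venn diagram. The variables form a Markov random field precisely when the atoms of disconnected vertex sets have measure zero (Yeung et al., 2002). On a Markov chain, this leads to a full description of the possible diagrams: the surviving atoms are arbitrary nonnegative numbers (Kawabata and Yeung, 1992).

Lang et al. (2025) constructed such diagrams for every function that obeys the chain rule. Lang et al. (2024) then extended the theory of Markov random fields to this setting. Their main application is to the Kullback-Leibler divergence of two distributions that are Markov for one graph. The disconnected atoms again vanish, which they use to study the second law of thermodynamics and the loss function of diffusion models.

In this work, we ask how far this theorem can be improved. The strongest improvement would say exactly which Kullback-Leibler diagrams occur on a given graph. There is reason to hope for one. Without Markov constraints, the answer is a polyhedral cone, since monotonicity under marginalization is the only restriction (Ibinson et al., 2007).

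We show that, for general graphs, no such description can be effective. On a ring with leaves attached, the set of diagrams can have any prescribed computably enumerable open convex cone in the positive orthant as a linear section, up to the origin. In particular, on one fixed graph of this kind, the set is undecidable and is not semialgebraic.

The proof rests on two features of the divergence. First, equalities in the diagram force equalities between likelihood ratios, and the Markov property lets us multiply these ratios. Second, likelihood ratios can vanish. Inclusions between their supports force statements of the form "for every outcome there is another outcome with a given property". Such statements are strong enough to verify a computation.

### Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. Joint variables are written $XY$ and $X_A=(X_v)_{v\in A}$. Logarithms are natural. The norm $\|\cdot\|$ is the maximum norm or its operator norm. A vertex set is *connected* if it induces a connected subgraph.

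## 2 Background and Outline

In Section 2.1 we define the set of diagrams that we study, and in Section 2.2 we review earlier work. Section 2.3 states the results, and Section 2.4 outlines the proof.

### 2.1 Kullback-Leibler Diagrams of Markov Pairs

Let $G=(V,E)$ be a finite graph. Variables $X_v$, $v\in V$, satisfy the *global Markov property* if $X_A$ and $X_B$ are independent given $X_C$ whenever $A,B,C$ are disjoint and $C$ separates $A$ from $B$.

**Definition 2.1 (Markov Pair).** A *Markov pair* on $G$ consists of probability measures $P\ll Q$ on one sample space, and variables $X_v$, $v\in V$, that satisfy the global Markov property under both. We write $D(Y)$ for the Kullback-Leibler divergence of the law of $Y$ under $P$ from its law under $Q$. We require $D(X_V)<\infty$.

The atom of a nonempty set $W\subseteq V$ has measure
$$\widetilde D(p_W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\big(D(X_V)-D(X_{V\setminus U})\big).$$
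This change of coordinates is invertible over the integers. We therefore identify the *diagram* of the pair with the vector $(D(X_A))_{A\subseteq V}$.

Let $\mathcal K(G)$ be the set of diagrams of Markov pairs with finite value spaces. Let $\mathcal K_\infty(G)\supseteq\mathcal K(G)$ be the corresponding set for arbitrary measurable value spaces.

**Theorem 2.2 (Lang et al., 2024, Theorems 2.21 and 5.12).** *Every diagram in $\mathcal K(G)$ satisfies $\widetilde D(p_W)=0$ for all disconnected $W$.*

### 2.2 Known Descriptions of Information Diagrams

The closest earlier description is due to Ibinson et al. (2007). They use secret sharing to realize every extreme ray of the cone of monotone set functions that vanish at $\emptyset$. Together with the rescaling in Step 4 of Section 3.4, this shows that $\mathcal K(G)$ is exactly that cone when $G$ is complete.

For Shannon entropy, Ke and Chen (2026) classify the graphs on which every Markov polymatroid is a limit of entropy vectors. Kaced and Romashchenko (2013) exhibit conditional inequalities that hold for entropy vectors but fail for their limits. Undecidability results were obtained by Li (2023), Kühne and Yashfe (2022), and Yashfe (2025). Recent preprints treat the non-semialgebraicity of the entropy region (arXiv:2612.21228), the undecidability of linear information inequalities (arXiv:2612.24918), and universal linear images of entropy cones (arXiv:2612.24922).

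These hardness results concern the unconstrained entropy region, whose Kullback-Leibler counterpart is polyhedral. Our proof does not use them. In our setting, all of the complexity has to come from the graph.

### 2.3 Statement of the Results

Let $R_n$ be the cycle of length $n$ with one leaf attached to each vertex. A graph $H$ is an *induced minor* of $G$ if its vertices can be represented by disjoint nonempty connected sets in $G$, with an edge between two sets exactly when the corresponding vertices of $H$ are adjacent.

The graph $R_n$ is an induced minor of $R_{n'}$ for $n'\ge n$. It is also an induced minor of every sufficiently large square grid. To see this, take the boundary of a long rectangle and every second vertex just outside one side.

We call an open convex cone *enumerable* if the set of its integer points is computably enumerable.

**Theorem 2.3 (Universality).** *Let $\mathcal C\subseteq\mathbb R_{>0}^k$ be a nonempty enumerable open convex cone. There is an $n$ with the following property. For every graph $G=(V,E)$ that has $R_n$ as an induced minor, there is an injective linear map $\Phi:\mathbb R^k\to\mathbb R^{2^V}$ with integer coefficients such that*
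$$\Phi^{-1}\big(\mathcal K(G)\big)=\Phi^{-1}\big(\mathcal K_\infty(G)\big)=\mathcal C\cup\{0\}.$$

**Corollary 2.4 (Undecidability on a Fixed Graph).** *There is an $n$ such that the following holds for every fixed graph $G$ that has $R_n$ as an induced minor, with $\mathcal K=\mathcal K(G)$ or $\mathcal K=\mathcal K_\infty(G)$.*

1. *There is a computable sequence of integer vectors, all in the closure of $\mathcal K(G)$, for which membership in $\mathcal K$ is undecidable.*
2. *There is a fixed rational subspace $S$ for which it is undecidable whether a given integer linear inequality holds on $\mathcal K\cap S$.*
3. *The set $\mathcal K$ is not definable in any o-minimal expansion of the real field. In particular, it is not semialgebraic, and no fixed finite value spaces realize all its points.*

The vectors in part 1 are monotone, have vanishing disconnected atoms, and satisfy every other closed condition that holds on $\mathcal K(G)$. No strengthening of Theorem 2.2 by continuous equations or non-strict inequalities can exclude any of them.

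### 2.4 An Outline of the Proof

The map $\Phi$ is a composition of three linear maps. In Section 3, we introduce *circuits*, which prescribe relations between likelihood ratios, and embed them into Markov pairs. In Section 4, we use circuits to impose *tests* on a random vector of log-likelihood ratios. In Section 5, we find tests that are compatible with a prescribed mean exactly when a parameter lies in $\mathcal C\cup\{0\}$.

Each step has two directions. The constraints are proved on arbitrary probability spaces, and the examples are constructed on finite ones.

## 3 Likelihood Circuits in Markov Random Fields

In Section 3.1, we collect standard facts on likelihood ratios. In Section 3.2, we define circuits and state their relation to Markov pairs. Sections 3.3 and 3.4 prove the two directions.

### 3.1 Likelihood Ratios

For $P\ll Q$, let $L=dP/dQ$ and $L_Y=\mathbb E_Q[L\mid Y]$. Then
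$$D(Y)=\mathbb E_Q[L_Y\log L_Y]=\mathbb E_P[\log L_Y].$$
If this is finite, then $\log L_Y$ is $P$-integrable. Unless stated otherwise, relations between variables and events are understood up to $Q$-null sets.

**Lemma 3.1.**

1. *If $Y$ is a function of $Y'$ and $D(Y)=D(Y')<\infty$, then $L_Y=L_{Y'}$.*
2. *If $Y$ and $Y'$ are independent given $W$ under both $P$ and $Q$, and $D(W)=0$, then $L_{YY'W}=L_{YW}L_{Y'W}$.*
3. *If the event $E$ is determined by $Y$, then $\mathbb E_P[\mathbf 1_E/L_Y]=Q(E\cap\{L_Y>0\})$.*
4. *If $L_Y$ is a function of $Y'$, then $\{L_{Y'}>0\}\subseteq\{L_Y>0\}$.*

*Proof.* Part 1 is the equality case of the conditional Jensen inequality for $x\log x$.

For part 2, let $\varphi$ and $\psi$ be indicators of events determined by $YW$ and $Y'W$, respectively. Since $W$ has the same law under $P$ and $Q$,
$$\mathbb E_P[\varphi\psi]=\mathbb E_Q\Big[\mathbb E_Q[\varphi L_{YW}\mid W]\;\mathbb E_Q[\psi L_{Y'W}\mid W]\Big]=\mathbb E_Q[\varphi\psi L_{YW}L_{Y'W}].$$
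Such products determine the law of $YY'W$.

Part 3 follows from the definition of $L_Y$. For part 4, apply part 3 to $Y'$ and the $P$-null event $\{L_Y=0\}$. ∎

**Example 3.2 (Warmup).** On the chain $X_1\to X_2\to X_3$, prescribe $D(X_2)=0$, $D(X_1X_2X_3)=2$, and the value $1$ for all other nonempty sets. This function is monotone, and its disconnected atom vanishes.

In a realization, part 1 would give $L_{X_1X_2}=L_{X_1}=L_{X_1X_3}=L_{X_3}=L_{X_2X_3}$. Part 2 would then give $L_{X_1X_2X_3}=L_{X_1}^2$. Conditioning on $X_1$ yields $L_{X_1}=L_{X_1}^2$, which contradicts $D(X_1)=1$. So the function is not realizable.

### 3.2 Circuits and Their Models

**Definition 3.3 (Circuit, Model).** A *circuit* consists of a finite set $J$ of *nodes*, a set of *arrows* $j\to j'$ without loops or opposite pairs, and a nonempty list of *products*. A product is a triple $(a,b,c)$ of distinct nodes.

A *model* with *values* $(y_j)_{j\in J}\in\mathbb R^J$ consists of probability measures $P\ll Q$ and variables $W_j$ with $D(W_j)=y_j$. Writing $L_j=L_{W_j}$, we require:

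- $L_j$ is a function of $W_{j'}$ for each arrow $j\to j'$;
- $L_c=L_aL_b$ for each product $(a,b,c)$.

For the constructions, we use more structured objects. Let $J^+=J\cup\{\top\}$, where $\top$ is a new symbol.

**Definition 3.4 (Labelled Model).** Let $Z$ be a finite set with a positive rational probability vector $\pi$. Let $q_j:Z\to\mathbb Q\cap(0,1]$ for $j\in J^+$. A *labelled model* is a finite probability space $(\Omega,Q)$ with rational probabilities, together with *labels* $\zeta_j:\Omega\to Z\cup\{\bot\}$. With $E_j=\{\zeta_j\ne\bot\}$, we require:

- **(L1)** $Q(\zeta_j=z)=\pi(z)q_j(z)$ for all $j\in J^+$ and $z\in Z$.
- **(L2)** On $E_\top$, all labels are equal.
- **(L3)** For each arrow $j\to j'$, we have $E_{j'}\subseteq E_j$, and $q_j(\zeta_j)=q_j(\zeta_{j'})$ on $E_{j'}$.
- **(L4)** For each product $(a,b,c)$, we have $q_c=q_aq_b$ and $E_c=E_a\cap E_b$, and $\zeta_a=\zeta_b=\zeta_c$ on $E_c$.

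Its *value vector* $y\in\mathbb R^{J^+}$ is given by $y_j=-\sum_z\pi(z)\log q_j(z)$.

**Proposition 3.5.** *For each circuit there is an $n$ with the following property. For every $G$ that has $R_n$ as an induced minor, there is an injective integer linear map $\Lambda:\mathbb R^{J^+}\to\mathbb R^{2^V}$ such that:*

1. *if $\Lambda(y)\in\mathcal K_\infty(G)$, then the circuit has a model with values $(y_j)_{j\in J}$;*
2. *if $y$ is a nonnegative linear combination of value vectors of labelled models, then $\Lambda(y)\in\mathcal K(G)$.*

### 3.3 From Markov Pairs to Models

For each product $\tau$, introduce a *triple* of new symbols $\tau_1,\tau_2,\tau_3$. Let $I$ consist of these symbols and the nodes in $J$. We call its elements *ports*. Set $N=|I|+1$ and $n=2N$, and let $G$ have $R_n$ as an induced minor.

**Lemma 3.6.** *There are connected sets $C_i\subseteq V$, $i\in I$, such that:*

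- *(a) each $C_i$ contains a vertex that lies in no other of these sets;*
- *(b) for each product $\tau$, the sets $C_{\tau_3}$ and $C_{\tau_1}\cup C_{\tau_2}$ are disjoint, and no edge joins them;*
- *(c) any two of the sets intersect, except as stated in (b).*

*Proof.* It suffices to treat $G=R_n$, since we can afterwards replace each vertex by the connected set that represents it. Identify the cycle with $\mathbb Z/2N$. For the $t$-th product, consider the arcs
$$A_t=\{2t+1,\dots,2t+N-1\},\qquad B_t=A_t+N.$$
They are disjoint and not adjacent. Since $2t<N$ for all $t$, we have $N\in A_t\cap A_{t'}$ and $2t+1\in A_t\cap B_{t'}$ whenever $t<t'$. Adding $N$ shows that $B_t$ meets $B_{t'}$ and $A_{t'}$.

Assign $A_t$ to the first two ports of the $t$-th triple, $B_t$ to its third port, and the whole cycle to each node. Each of these sets has at least $|I|$ vertices. We can therefore add one adjacent leaf to each set, using different leaves for different ports. ∎

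For $y\in\mathbb R^{J^+}$ and $U\subseteq I$, define $f_y(U)$ by the following table, in which $\tau=(a,b,c)$ runs through the products.

| $U$ | $f_y(U)$ |
|---|---|
| $\emptyset$ | $y_\top$ |
| $\{j\}$ for $j\in J$, and $\{j,j'\}$ for an arrow $j\to j'$ | $y_j$ |
| $\{\tau_1\}$, $\{\tau_1,c\}$ | $y_c$ |
| $\{\tau_2\}$, $\{\tau_1,\tau_2\}$, $\{\tau_2,b\}$ | $y_b$ |
| subsets of $\{\tau_1,\tau_3,a\}$ with at least two elements | $y_a$ |
| $\{\tau_3\}$ | $y_\top-y_b$ |
| all other sets | $0$ |

This will be the divergence that remains when the ports in $U$ are hidden. Accordingly, we set
$$\Lambda(y)_A=f_y\big(\{i\in I: C_i\cap A=\emptyset\}\big).$$
Write $C_U=\bigcup_{i\in U}C_i$. By (a), we have $\Lambda(y)_{V\setminus C_U}=f_y(U)$. In particular, $\Lambda$ is injective.

*Proof of Proposition 3.5, part 1.* Take a Markov pair with diagram $\Lambda(y)$. Let $X^U=X_{V\setminus C_U}$, with likelihood ratio $L^U$. By Lemma 3.1(1), we have $L^U=L^{U'}$ whenever $U\subseteq U'$ and $f_y(U)=f_y(U')$.

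Put $W_j=X^{\{j\}}$. For an arrow $j\to j'$, we get $L_j=L^{\{j,j'\}}$, which is a function of $W_{j'}$. For a product $\tau=(a,b,c)$, the table gives
$$L^{\{\tau_1\}}=L_c,\qquad L^{\{\tau_1,\tau_2\}}=L_b,\qquad L^{\{\tau_1,\tau_3\}}=L_a.$$
By (b) and the Markov property, $X_{C_{\tau_2}\setminus C_{\tau_1}}$ and $X_{C_{\tau_3}}$ are independent given $X^{\{\tau_1,\tau_2,\tau_3\}}$ under both measures. The conditioning variable has divergence zero. Lemma 3.1(2) now gives $L_c=L_aL_b$. ∎

### 3.4 From Labelled Models to Markov Pairs

We realize the table by orbits of permutation groups. The use of subgroups to define random variables goes back to Chan and Yeung (2002). The retractions in Step 3 imitate those of a graph product of groups (Green, 1990).

*Proof of Proposition 3.5, part 2.* We begin with a single labelled model with value vector $y$. By splitting points, we may assume that $Q$ is uniform. We may also split all points further into equally many parts.

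Let $L_j=1/q_j(\zeta_j)$ on $E_j$ and $L_j=0$ elsewhere. Let $P=L_\top Q$. By (L1) and (L2), every label has law $\pi$ under $P$. So $\zeta_j$ has likelihood ratio $L_j$ and divergence $y_j$. The same is true of the variable $L_j$ itself. It is also true of
$$W_j=\big(\zeta_j,(L_{j'})_{j'\to j}\big),$$
because, by (L3), $W_j$ only refines the $P$-null event $\{\zeta_j=\bot\}$.

**Step 1: Arrays.** Fix a product $\tau=(a,b,c)$. By (L1) and (L4), the events $\{\zeta_a=z\}\cup\{\zeta_b=z\}$ are disjoint for different $z$ and have probability
$$\pi(z)\big(q_a+q_b-q_aq_b\big)(z)\le\pi(z).$$
After splitting points, we can enlarge them to a partition $(\Omega_z)_{z\in Z}$ with $Q(\Omega_z)=\pi(z)$. Given $\Omega_z$, the events $E_a$ and $E_b$ are independent under $Q$, with probabilities $q_a(z)$ and $q_b(z)$. Also $\Omega_z\cap E_\top=\{\zeta_\top=z\}$.

We arrange each $\Omega_z$ as a rectangular array in which:

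- $E_a$ is a union of rows;
- $E_b$ is a union of columns;
- $E_\top$ is the intersection of $E_b$ with a union of rows.

To do so, write $q_b(z)=r/r'$. After further splitting, we can cut each of the sets $E_\top$, $(E_a\cap E_b)\setminus E_\top$, and $E_b\setminus E_a$ within $\Omega_z$ into groups of $r$ points. Complete each group to a row by appending $r'-r$ points of $\Omega_z\setminus E_b$. Take these points from $E_a$ if the group lies in $E_a$, and from outside $E_a$ otherwise. By independence, this uses every point exactly once.

We make this construction for each product, on a common subdivision of $\Omega$.

**Step 2: Groups.** For each nonempty $U\subseteq I$, we define a group $\Gamma_U$ of permutations of $\Omega$.

- For a node $j$, let $\Gamma_{\{j\}}$ consist of all permutations that preserve $W_j$.
- Let $\Gamma_{\{\tau_3\}}$ permute the columns, and let $\Gamma_{\{\tau_2\}}$ permute the rows, independently in each array of $\tau$. Let $\Gamma_{\{\tau_1\}}$ consist of the row permutations that preserve $E_a$. For larger subsets $U$ of the triple, let $\Gamma_U$ be trivial.
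- Every remaining $U$ has a table entry of the form $y_j$ or $0$. In the first case, let $\Gamma_U$ consist of all permutations that preserve $L_j$. In the second case, let it consist of all permutations.

Let $H_U$ be generated by the $\Gamma_{U'}$ with $U'\subseteq U$. We claim that the partition into $H_U$-orbits has divergence $f_y(U)$.

This is immediate for $U=\emptyset$ and for a single node. For subsets of a triple, it follows by averaging $L_\top$ over the orbits:

| $U$ | Orbits in $\Omega_z$ | Average on an orbit meeting $E_\top$ |
|---|---|---|
| $\{\tau_1\}$ | columns, each split by $E_a$ | $1/q_c(z)$ |
| $\{\tau_2\}$, $\{\tau_1,\tau_2\}$ | columns | $1/q_b(z)$ |
| $\{\tau_3\}$ | rows | $q_b(z)/q_\top(z)$ |
| $\{\tau_1,\tau_3\}$ | $E_a$ and its complement | $1/q_a(z)$ |
| $\{\tau_2,\tau_3\}$, $\{\tau_1,\tau_2,\tau_3\}$ | the whole array | $1$ |

For the remaining sets with entry $0$, there is only one orbit. The remaining sets with an entry $y_j$ are the arrows, the sets $\{\tau_1,c\}$ and $\{\tau_2,b\}$, and the sets $\{\tau_1,a\}$, $\{\tau_3,a\}$, $\{\tau_1,\tau_3,a\}$. In each case, all $\Gamma_{U'}$ with $U'\subseteq U$ preserve $L_j$. The orbits are therefore the level sets of $L_j$, which proves the claim.

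**Step 3: One variable for each port.** For $\gamma\in\Gamma_U$, define an element $\hat\gamma$ of $\prod_{T\subseteq I}\operatorname{Sym}(\Omega)$ by $\hat\gamma_T=\gamma$ if $U\subseteq T$, and $\hat\gamma_T=\mathrm{id}$ otherwise. Let $\hat H_U$ be generated by these lifts of all $\Gamma_{U'}$ with $U'\subseteq U$.

Consider the homomorphism $r_U$ given by $(r_Uh)_T=h_{T\cap U}$. It fixes the lift of $\Gamma_{U'}$ if $U'\subseteq U$, and sends it to the identity otherwise. So it retracts $\hat H_I$ onto $\hat H_U$. Since $r_Ur_{U'}=r_{U\cap U'}$, we obtain
$$\hat H_U\cap\hat H_{U'}=\hat H_{U\cap U'}.\tag{1}$$

Extend $P$ and $Q$ to $\hat H_I\times\Omega$ by making the first coordinate uniform and independent. The group $\hat H_I$ acts freely on this space by $h(g,\omega)=(hg,h_I\omega)$. Let $Y_i$ be the orbit of the sample point under $\hat H_{I\setminus\{i\}}$.

By freeness and (1), the level sets of $Y_{I\setminus U}$ are the $\hat H_U$-orbits whenever $U\ne I$. The map $h\mapsto h_I$ is a surjective homomorphism from $\hat H_U$ to $H_U$. Hence the average of $L_\top$ over the $\hat H_U$-orbit of $(g,\omega)$ equals its average over the $H_U$-orbit of $\omega$. By Step 2,
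$$D(Y_{I\setminus U})=f_y(U).\tag{2}$$
For $U=I$, both sides of (2) are zero.

Next, we show that under both measures,
$$(Y_{\tau_1},Y_{\tau_2})\perp\!\!\!\perp Y_{\tau_3}\ \big|\ Y_{I\setminus\{\tau_1,\tau_2,\tau_3\}}.\tag{3}$$
Row and column permutations commute. Together with (1), this gives
$$\hat H_{\{\tau_1,\tau_2,\tau_3\}}=\hat H_{\{\tau_1,\tau_2\}}\times\hat H_{\{\tau_3\}}.$$
Parametrize an orbit of this group by pairs $(h,h')$ from the two factors. Then $(Y_{\tau_1},Y_{\tau_2})$ depends only on $h$, and $Y_{\tau_3}$ depends only on $h'$. Under $Q$, the pair $(h,h')$ is uniform. On each array, $L_\top$ is a function of the row times a function of the column. So $h$ and $h'$ are independent under $P$ as well. This proves (3).

**Step 4: Nonnegative combinations.** The set of vectors $y$ for which finite variables with (2) and (3) exist is closed under addition, by taking independent products.

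It is also closed under multiplication by $\lambda\in[0,1]$. Toss a coin that shows heads with probability $\lambda$ under both measures. On tails, replace every $Y_i$ by a new symbol. This multiplies all divergences by $\lambda$. It preserves (3), because the conditioning set is nonempty and so reveals the coin.

**Step 5: Passing to the graph.** Let $X_v=(Y_i)_{i:\,v\in C_i}$. By (2), these variables have diagram $\Lambda(y)$.

For the global Markov property, it suffices to consider a partition $V=S\cup T\cup C$ with no edge between $S$ and $T$. Let $U=\{i:C_i\subseteq S\}$ and $U'=\{i:C_i\subseteq T\}$. All other sets $C_i$ meet $C$, since they are connected. Thus $X_C$ is equivalent to $Y_{I\setminus(U\cup U')}$. Given this variable, $X_S$ is a function of $Y_U$, and $X_T$ is a function of $Y_{U'}$.

If $U$ or $U'$ is empty, the required independence is trivial. Otherwise, Lemma 3.6(c) shows that, for some product $\tau$, one of them is $\{\tau_3\}$ and the other is contained in $\{\tau_1,\tau_2\}$. The independence then follows from (3) by weak union. ∎

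## 4 Tests on Log-Likelihood Ratios

In Section 4.1, we define a class of constraints on random vectors. In Section 4.2, we build a circuit that enforces them, and in Section 4.3, we construct its labelled models.

### 4.1 Tests and Certificates

**Definition 4.1 (Test).** A *test* on $\mathbb R^d$ is a pair $(B,\alpha)$ of a nonempty set $B\subseteq[d]$ and an integer linear form $\alpha$. A random vector $z$ *passes* the test if, for every event $E$ determined by $z_B$,
$$\alpha(z)\ge0\text{ almost surely on }E\quad\Longrightarrow\quad\alpha(z)=0\text{ almost surely on }E.$$

For a finitely supported vector, this means that every outcome with $\alpha>0$ shares its $B$-coordinates with an outcome with $\alpha<0$. For $B=[d]$, it means that $\alpha(z)\le0$ almost surely.

**Definition 4.2 (Certificate).** Let $s_B(z)=\sum_{i\in B}z_i$. A *certificate* for a list of tests is a finite set $Z\subseteq\mathbb Q_{>0}^d$ such that, for each test $(B,\alpha)$ and each $z\in Z$:

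- **(C1)** $|\alpha(z)|<s_B(z)$;
- **(C2)** there is a *witness* $z'\in Z$ with $z'_B=z_B$ and $\alpha(z')<0$.

A *barycenter* of $Z$ is a convex combination of its points with positive rational weights.

**Proposition 4.3.** *For each finite nonempty list of tests, there are a circuit and an injective integer linear map $\ell:\mathbb R^d\to\mathbb R^{J^+}$ such that:*

1. *if the circuit has a model with values $(\ell_j(\bar z))_{j\in J}$, then some integrable random vector with mean $\bar z$ passes all tests;*
2. *if $\bar z$ is a barycenter of a certificate, then a positive multiple of $\ell(\bar z)$ is the value vector of a labelled model.*

### 4.2 The Circuit of a List of Tests

Start with a node for each coordinate $i\in[d]$, with $\ell_i(z)=z_i$. This already makes $\ell$ injective. For each test $(B,\alpha)$, add five nodes $u,v,w,g,h$ with
$$\ell_u=s_B+\alpha,\qquad \ell_v=\ell_g=2s_B,\qquad \ell_w=3s_B+\alpha,\qquad \ell_h=3s_B.$$
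Add the product $(u,v,w)$ and the arrows
$$u\to g,\qquad g\to h,\qquad v\to h,\qquad i\to h,\qquad i\to w\qquad(i\in B).$$
We call all nodes introduced so far *basic*.

For each test, we also encode the identity $\ell_w-\ell_h=\alpha$. Move the negative terms to the other side and repeat terms according to their coefficients. This gives an equality between two nonempty sums of forms $\ell_j$ of basic nodes. With $\Sigma=4\sum_{i\in[d]}z_i$, we add the following nodes and products.

- **Copies.** For each occurrence of a term $\ell_j$, add new nodes $c,\theta,\theta'$ with forms $\ell_j$, $\Sigma$, and $\Sigma+\ell_j$. Add the products $(\theta,j,\theta')$ and $(\theta,c,\theta')$. We call $c$ the *copy* of this occurrence.
- **Chains.** Add a node $e_0$ with form $\Sigma$. If $c_1,\dots,c_r$ are the copies on the left side, add nodes $e_1,\dots,e_r$ and products $(e_{\nu-1},c_\nu,e_\nu)$, where $\ell_{e_\nu}=\ell_{e_{\nu-1}}+\ell_{c_\nu}$. Build a second such chain from $e_0$ for the right side. The two last nodes have the same form, and we identify them.

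Finally, set $\ell_\top=\sum_{j\in J}\ell_j$.

The two products of a copy give $L_\theta L_j=L_\theta L_c$. This forces $L_j=L_c$ almost surely under $P$, but leaves the two variables unrelated on the event $\{L_\theta=0\}$. This freedom is what allows us to construct labelled models.

*Proof of Proposition 4.3, part 1.* In the given model, consider $z=(\log L_i)_{i\in[d]}$ under $P$. It has mean $\bar z$. All $L_j$ are positive $P$-almost surely. Taking logarithms in the copies and chains of a test gives
$$\log L_w-\log L_h=\alpha(z)\qquad P\text{-almost surely}.$$
By Lemma 3.1(4),
$$\{L_h>0\}\subseteq\{L_g>0\}\cap\{L_v>0\}\subseteq\{L_u>0\}\cap\{L_v>0\}=\{L_w>0\}.$$
An event $E$ determined by $(L_i)_{i\in B}$ is determined both by $W_h$ and by $W_w$. Lemma 3.1(3) therefore gives
$$\mathbb E_P\!\left[\frac{\mathbf 1_E}{L_h}\right]\le\mathbb E_P\!\left[\frac{\mathbf 1_E}{L_w}\right]=\mathbb E_P\!\left[\frac{\mathbf 1_E\,e^{-\alpha(z)}}{L_h}\right]\le1.$$
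If $\alpha(z)\ge0$ almost surely on $E$, this forces $\alpha(z)=0$ almost surely on $E$. ∎

### 4.3 Labelled Models from Certificates

*Proof of Proposition 4.3, part 2.* Let $\bar z=\sum_{z\in Z}\pi(z)z$. By (C1), all forms $\ell_j$ are positive on $Z$, and the forms of basic nodes are smaller than $\Sigma$ on $Z$.

Call a set of nodes *closed* if it contains the tail of an arrow whenever it contains the head, and contains the output of a product exactly when it contains both factors. The smallest closed set $\operatorname{cl}(j)$ containing $j$ is as follows.

| $j$ | $\operatorname{cl}(j)$ |
|---|---|
| a coordinate, a copy, $u$, $v$, $\theta$, or $e_0$ | $\{j\}$ |
| $g$ | $\{g,u\}$ |
| $w$ | $\{w,u,v\}\cup B$ |
| $h$ | $\{h,g,w,u,v\}\cup B$ |
| $\theta'$, for an occurrence of $j'$ | $\{\theta',\theta,c\}\cup\operatorname{cl}(j')$ |
| an inner chain node $e_\nu$ | $\{e_0,\dots,e_\nu,c_1,\dots,c_\nu\}$ |
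| the last node of two chains | both chains and all their copies |

No further products are triggered, because each $\theta$ belongs to one occurrence and each copy is used in one chain step. Put $\operatorname{cl}(\top)=J^+$. The table and (C1) show that, for all $z\in Z$,
$$\ell_{j'}(z)<\ell_j(z)\quad\text{for }j'\in\operatorname{cl}(j)\setminus\{j\},\quad\text{unless }(j,j')=(h,w).\tag{4}$$

The space $\Omega$ has a point $\omega(j,z)$ for each $j\in J^+$ and $z\in Z$, and one extra point at which all labels are $\bot$. At $\omega(j,z)$, the nodes outside $\operatorname{cl}(j)$ have label $\bot$, and the nodes in $\operatorname{cl}(j)$ have label $z$, with one exception. If $j$ is the node $h$ of a test, choose a witness $z'$ of $z$ for that test. Then $h$ has label $z$, and the other nodes in $\operatorname{cl}(h)$ have label $z'$.

We have $\ell_h(z')=\ell_h(z)$ and $\ell_w(z')<\ell_h(z')$. Together with (4), this gives:
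$$\text{if }\omega(j,z)\text{ gives a label }z''\in Z\text{ to }j'\ne j,\text{ then }\ell_{j'}(z'')<\ell_j(z).\tag{5}$$

Let $q_j(z)=2^{-\lambda\ell_j(z)}$, where $\lambda$ is a large integer that clears all denominators. Property (L2) holds by construction. Properties (L3) and (L4) follow from closedness. At the exceptional points, we also use that the tails of the arrows into $h$ have forms depending only on $z_B$, and that $u,v,w$ have the same label.

It remains to arrange (L1). In order of decreasing $\ell_j(z)$, define
$$Q\big(\omega(j,z)\big)=\pi(z)q_j(z)-\sum_{\substack{\omega\ne\omega(j,z)\\ \zeta_j(\omega)=z}}Q(\omega).$$
By (5), this is well-defined. By (5) and induction,
$$Q\big(\omega(j,z)\big)=(1+o(1))\,\pi(z)q_j(z)\qquad(\lambda\to\infty).$$
For large $\lambda$, these rational numbers are positive and have sum less than one. Give the remaining mass to the extra point. The result is a labelled model with value vector $\lambda\log2\cdot\ell(\bar z)$. ∎

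## 5 Encoding Enumerable Cones

Fix $\mathcal C$ as in Theorem 2.3. In Section 5.1, we describe $\mathcal C$ through a cone generated by finitely many contractions. In Section 5.2, we translate this description into tests, and in Section 5.3, we construct their certificates. Section 5.4 completes the proofs.

### 5.1 A Description by Contractions

Let $\mathcal C^*$ be the dual cone, and define
$$\operatorname{depth}(p)=\min\Big\{\phi\cdot p:\ \phi\in\mathcal C^*,\ \textstyle\sum_i|\phi_i|=1\Big\}.$$
This function is concave, positively homogeneous, and $1$-Lipschitz. It is positive exactly on $\mathcal C$ and nonnegative exactly on $\overline{\mathcal C}$.

The set of $v\in\mathbb N^k$ with $v+[-1,1]^k\subseteq\mathcal C$ is computably enumerable, since it suffices to check the corners of the cube. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970; Davis, 1973), every computably enumerable subset of $\mathbb N^k$ is a projection of the set of zeros in $\mathbb N^m$ of an integer polynomial. Fix such a polynomial $R(v,w)$ for our set, and put
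$$\chi(v,w)=1-R(v,w)^2\Big(1+\sum_iv_i\Big).$$
Then $\operatorname{depth}(v)\ge\chi(v,w)$ on $\mathbb N^m$. Indeed, if $R(v,w)=0$, then $\operatorname{depth}(v)\ge1$. Otherwise, $\chi(v,w)\le-\sum_iv_i\le\operatorname{depth}(v)$.

For $a\in\mathbb N^m$, let $\mu(a)$ be the vector of all monomials in $a$ of degree at most $\max(1,\deg\chi)$, including the constant monomial. There are integer linear maps with
$$\operatorname{ctr}\mu(v,w)=v,\qquad\operatorname{rad}\mu(v,w)=\chi(v,w),$$
where $\operatorname{ctr}$ is a coordinate projection. Let $\mathcal M$ be the convex cone generated by all $\mu(a)$, and let $\operatorname{dist}(x)$ be the distance from $x$ to $\mathcal M$.

By concavity and homogeneity, $\operatorname{depth}(\operatorname{ctr}x)\ge\operatorname{rad}x$ on $\mathcal M$. With the integer $K=1+\|\operatorname{rad}\|$, it follows that for all $x$,
$$\operatorname{depth}(\operatorname{ctr}x)\ge\operatorname{rad}x-K\operatorname{dist}(x).\tag{6}$$

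Increasing the $i$-th entry of $a$ by one multiplies $\mu(a)$ by a fixed integer matrix $S_i$. Choose a positive integer $M$ such that the matrices $A_i=S_i/M$ satisfy $\sum_{i=1}^m\|A_i\|\le1/2$. We have $A_i\mathcal M\subseteq\mathcal M$. Write $e=\mu(0)$.

### 5.2 The Tests

We use vectors
$$z=(p,\ \sigma,\rho,\varepsilon,\eta,t,\ \delta_0,\dots,\delta_m,\ x',x_0,\dots,x_m).$$
Here $p\in\mathbb R^k$, the entries $x',x_0,\dots,x_m$ lie in the ambient space of $\mathcal M$, and the other entries are scalars. First, we impose
$$\begin{gathered}t\ge0,\qquad\|x_0\|\le\rho,\qquad\Big\|x_0-te-\sum_{i=1}^mA_ix_i\Big\|\le\varepsilon,\\ \|p-\operatorname{ctr}x_0\|\le\eta,\qquad\|x_i-x'\|\le\delta_i\quad(0\le i\le m).\end{gathered}\tag{7}$$
After clearing denominators, these are finitely many integer linear inequalities, and hence tests with $B=[d]$. We add the following tests.

| Test | Coordinates in $B$ | Form |
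|---|---|---|
| $T_0$ | $\rho,\varepsilon,x'$ | $\delta_0-\varepsilon$ |
| $T_i$, $1\le i\le m$ | $\rho,\varepsilon,x_i$ | $\delta_i-\varepsilon$ |
| $T_*$ | $p,\sigma$ | $\alpha_*=\eta+4K\varepsilon-\operatorname{rad}x_0$ |

Informally, $x_0$ is assembled from $x_1,\dots,x_m$. The tests $T_i$ and $T_0$ pass each $x_i$ through the buffer $x'$ and require it to occur, approximately, as the entry $x_0$ of another outcome.

Next, we prescribe the mean. Write $|p|=\sum_ip_i$, which is a linear form. Let $\Psi(p)$ have first entry $p$ and
$$t=\delta_i=|p|,\qquad x'=x_i=|p|\mathbf 1,\qquad\varepsilon=\eta=2|p|,\qquad\rho=\sigma=M'|p|,$$
where $0\le i\le m$ and $M'$ is a large integer. Then $\Psi$ is an injective integer linear map. For $p\in\mathbb R_{>0}^k$, the point $\Psi(p)$ satisfies (7) strictly, and the forms of $T_0,\dots,T_m$ are negative at it.

For large $M'$, all these points also satisfy (C1). Indeed, the forms that express $\|x_0\|\le\rho$ satisfy (C1) at every positive vector. No other form involves $\rho$ or $\sigma$, and every $B$ contains one of these two coordinates.

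Finally, $\alpha_*(\Psi(p))=(2+8K-\operatorname{rad}\mathbf 1)|p|$ is a positive multiple of $|p|$.

**Lemma 5.1.** *If $\bar p\neq0$ and an integrable random vector with mean $\Psi(\bar p)$ passes all tests, then $\bar p\in\mathcal C$.*

*Proof.* The inequalities (7) hold almost surely. We show by induction on $r\in\mathbb N$ that, almost surely,
$$\operatorname{dist}(x_0)\le4\varepsilon+2^{-r}\rho.\tag{8}$$
For $r=0$, this follows from $\|x_0\|\le\rho$ and $\varepsilon\ge0$.

Assume (8) for $r$. The event $\{\operatorname{dist}(x')>5\varepsilon+2^{-r}\rho\}$ is determined by the coordinates of $T_0$. On it, $\delta_0\ge\|x_0-x'\|>\varepsilon$ almost surely. So this event has probability zero. In the same way, $T_i$ gives $\operatorname{dist}(x_i)\le6\varepsilon+2^{-r}\rho$ almost surely. By (7),
$$\operatorname{dist}(x_0)\le\varepsilon+\sum_{i=1}^m\|A_i\|\operatorname{dist}(x_i)\le4\varepsilon+2^{-r-1}\rho,$$
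which completes the induction.

Thus $\operatorname{dist}(x_0)\le4\varepsilon$ almost surely. By (6) and (7), we get $\operatorname{depth}(p)\ge-\alpha_*$ almost surely.

The event $E=\{\operatorname{depth}(p)\le0\}$ is determined by $p$, and $\alpha_*\ge0$ on it. By $T_*$, we have $\alpha_*=0$, and hence $\operatorname{depth}(p)=0$, almost surely on $E$. Jensen's inequality gives
$$\operatorname{depth}(\bar p)\ge\mathbb E\operatorname{depth}(p)\ge0.$$
So $\bar p$ is a nonzero point of the closed positive orthant, and therefore $\mathbb E\alpha_*>0$. It follows that $E$ has probability less than one. Thus $\mathbb E\operatorname{depth}(p)>0$, and $\bar p\in\mathcal C$. ∎

### 5.3 The Certificates

A proof that $\bar p\in\mathcal C$ may involve very large numbers. We place it on outcomes of very small probability, so that it has almost no effect on the mean.

**Lemma 5.2.** *For every rational $\bar p\in\mathcal C$, the point $\Psi(\bar p)$ is a barycenter of a certificate.*

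*Proof.* Choose a positive integer $c$ such that $v=c\bar p$ is integral and $v+[-1,1]^k\subseteq\mathcal C$. In particular, $|\bar p|>1/c$. Choose $w$ with $R(v,w)=0$.

Take a path $a_0=0,a_1,\dots,a_r=(v,w)$ in $\mathbb N^m$ in which each step increases one coordinate by one. Set
$$\xi_j=M^{r-j}\mu(a_j)/c,\qquad\Xi=\{0,\xi_0,\dots,\xi_r\}.$$
Then $\xi_0$ is a positive multiple of $e$, and each later $\xi_j$ equals $A_i\xi_{j-1}$ for some $i$. So we can fix, for each $\xi\in\Xi$, a decomposition
$$\xi=te+\sum_{i=1}^mA_ix_i\qquad\text{with rational }t\ge0\text{ and }x_i\in\Xi.$$
Moreover, $\operatorname{ctr}\xi_r=\bar p$ and $\operatorname{rad}\xi_r=1/c$.

Choose a rational $\varepsilon>0$ with $(1+4K)\varepsilon<1/c$. For $\xi,\xi'\in\Xi$, define a point $z(\xi,\xi')$ with this $\varepsilon$, with $p=\bar p$, $x_0=\xi$, and $x'=\xi'$, with $t,x_1,\dots,x_m$ taken from the decomposition of $\xi$, and with
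$$\delta_i=\|x_i-x'\|+\varepsilon/2,\qquad\eta=\|\bar p-\operatorname{ctr}\xi\|+\varepsilon.$$
To make these points positive, add one sufficiently small positive rational number to $t$ and to every coordinate of $x',x_0,\dots,x_m$, in all points. Finally, give $\rho$ and $\sigma$ a common rational value, larger than $\|x_0\|$ and than the absolute values of all forms not involving $\rho$, at all these points.

The resulting set $Z'$ satisfies (C1), and it satisfies (7) strictly. For the remaining tests, the point $z(\xi,\xi')$ has the following witnesses:

- for $T_0$, the point $z(\xi',\xi')$;
- for $T_i$, the point $z(\xi,\xi'')$, where $\xi''$ is the vector $x_i$ in the decomposition of $\xi$;
- for $T_*$, the point $z^*=z(\xi_r,0)$, at which $-1/c<\alpha_*<0$.

So $Z'$ is a certificate. Since $|\alpha_*(z^*)|<|\bar p|$, the point $z^*$ still satisfies (C1) if its entry $\sigma$ is replaced by any positive number.

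We correct the mean by adding two points, $z^{**}$ and $z^\circ$, with a common $\sigma$-entry $\sigma^\circ$. The other entries of $z^{**}$ are those of $z^*$. Give a small rational weight $\kappa$ to $z^{**}$ and to each point of $Z'$, and give the remaining weight to $z^\circ$. Requiring the barycenter to be $\Psi(\bar p)$ determines first $\sigma^\circ$ and then $z^\circ$.

The point $z^\circ$ is rational, has first entry $\bar p$, and tends to $\Psi(\bar p)$ as $\kappa\to0$. For small $\kappa$, it is therefore positive, satisfies (C1), and is its own witness for every test except $T_*$. For $T_*$, the point $z^{**}$ is a witness for both new points. It also satisfies (7) strictly and shares the witnesses of $z^*$ for $T_0,\dots,T_m$. Hence $Z'\cup\{z^{**},z^\circ\}$ is a certificate. If points coincide, we add their weights. ∎

### 5.4 Proofs of the Main Results

*Proof of Theorem 2.3.* Apply Proposition 4.3 to the tests of Section 5.2, and apply Proposition 3.5 to the resulting circuit. Set $\Phi=\Lambda\circ\ell\circ\Psi$.

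If $p\ne0$ and $\Phi(p)\in\mathcal K_\infty(G)$, then the first parts of the two propositions and Lemma 5.1 give $p\in\mathcal C$.

Conversely, every $p\in\mathcal C$ is a nonnegative linear combination of rational points of $\mathcal C$. By Lemma 5.2 and Proposition 4.3(2), the vector $\ell(\Psi(p))$ is a nonnegative linear combination of value vectors of labelled models. Proposition 3.5(2) gives $\Phi(p)\in\mathcal K(G)$. The origin is realized by constant variables. ∎

For the corollary, we place an undecidable set along a parabola. Monniaux (2019) uses a parabola for a similar purpose in the study of convex invariants.

*Proof of Corollary 2.4.* Let $H\subseteq\{1,2,\dots\}$ be computably enumerable and undecidable. Put
$$p_\nu=(1,\nu,\nu^2),\qquad p'_\nu=(1,\nu,\nu^2-\tfrac12).$$
Let $\mathcal C$ be the interior of the cone generated by all $p_\nu$ with $\nu\in\mathbb N$ and all $p'_\nu$ with $\nu\in H$. It lies in $\mathbb R^3_{>0}$. It is enumerable, since each of its points is interior to a cone generated by finitely many of these vectors. Take $n$ and $\Phi$ from Theorem 2.3.

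If $\nu\in H$, then
$$p_\nu=\tfrac16p_{\nu-1}+\tfrac16p_{\nu+1}+\tfrac23p'_\nu$$
is a positive combination of three linearly independent generators, so $p_\nu\in\mathcal C$. If $\nu\notin H$, then the form $\phi_\nu(x)=x_3-2\nu x_2+\nu^2x_1$ is nonnegative on all generators and vanishes at $p_\nu$. So $p_\nu\notin\mathcal C$. In both cases, $p_\nu\in\overline{\mathcal C}$. The vectors $\Phi(p_\nu)$ thus prove part 1.

Since $\phi_\nu(p_\nu)=0$, the same argument shows that $\phi_\nu\ge0$ holds on $\mathcal C$ exactly when $\nu\notin H$. Part 2 follows by taking $S$ to be the image of $\Phi$, composing $\phi_\nu$ with a rational left inverse of $\Phi$, and clearing denominators.

The set $\{x\in\mathbb R:\Phi(1,x,x^2)\in\mathcal K\}$ contains infinitely many positive integers and omits infinitely many. It is therefore not a finite union of intervals, so $\mathcal K$ is not definable in an o-minimal structure. The diagrams on fixed finite value spaces form a set definable in the real exponential field, which is o-minimal (Wilkie, 1996). This proves part 3. ∎

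**Remark 5.3.** If Schanuel's conjecture holds, then enumerability is also necessary in Theorem 2.3. Under that conjecture, the theory of the real exponential field is decidable (Macintyre and Wilkie, 1996). One can then enumerate the integer points of $\mathcal K(G)$ by running through all finite value spaces. None of our other statements depends on the conjecture.

## 6 Discussion

### 6.1 Major Findings

The restriction that Lang et al. (2024) derive from the Markov property is linear and can be read off the graph. We have shown that the full restriction can encode any enumerable open convex cone in the positive orthant. A complete graph has a polyhedral set of diagrams, while a sufficiently large graph with one cycle and maximum degree three can have an undecidable one.

The obstruction concerns exact equalities in the diagram. Equalities of this kind express sufficiency. They also arise in the treatment of the second law by Lang et al., where the two distributions share their transition probabilities. By Corollary 2.4(2), there is no general procedure for finding the linear inequalities that follow from prescribed linear equalities, even when the graph and the equalities are fixed.

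### 6.2 Possible Extensions and Open Questions

**Trees and Markov chains.** We use the cycle to obtain the crossing separations of Lemma 3.6. Example 3.2 shows that additional restrictions already appear on a chain of three variables. We do not know whether membership in $\mathcal K(G)$ is decidable for every tree, or even for every path.

**Positive distributions.** Our circuits use vanishing likelihood ratios, and our Markov pairs need not factorize over cliques. The results make no claim about strictly positive or factorizing pairs.

**The size of the graph.** The graph in Corollary 2.4 is built from a Diophantine representation of an undecidable set and is very large. It would be interesting to find the smallest graph whose set of diagrams is not semialgebraic.

### Conclusion

For Markov random fields with zeros allowed, the vanishing of disconnected atoms cannot be extended to a decidable characterization of Kullback-Leibler diagrams on all graphs. An effective characterization requires a restriction on the graphs or the distributions, or a weaker notion of realizability.
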